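\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-1}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Elementary derivation of the spacing ratio distribution for a localized state coupled to random states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A localized eigenstate of a chaotic quantum system couples only weakly to the random states next to it in the spectrum. Tekur, Kumar and Santhanam described this by a $3\times3$ Gaussian random matrix with coupling $k$, and found its spacing ratio distribution from separate group integral formulas in the real and complex cases. In this work, both results are proved without those formulas. For $0<k^2<2$, the distribution is an average of an inverse power of the moment of inertia of three masses placed at the levels. The Bessel integral of the real case comes from spherical coordinates, and the closed form of the complex case ($k\ne1$) from Green's theorem on a triangle. The same average gives the limits $k\to0$ and $k\to1$ in both cases.
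\end{abstract}

\maketitle

\section{INTRODUCTION}

Level repulsion of the kind found in Gaussian random matrices is a standard signature of quantum chaos~\cite{bgs}. It is conveniently measured by the ratio of consecutive spacings~\cite{huse}, for which Atas, Bogomolny, Giraud and Roux obtained a surmise from $3\times3$ matrices~\cite{atas}. Chaotic systems can also support localized states, such as scars~\cite{heller}, near which the repulsion is weaker.

Tekur, Kumar and Santhanam~\cite{tks} modeled this effect by coupling one level to a $2\times2$ block from the Gaussian orthogonal ensemble (GOE, $\beta=1$) or unitary ensemble (GUE, $\beta=2$). They found the exact ratio distribution and compared it with spectra of billiards, a quartic oscillator and the samarium atom. Exact three-level results have since been obtained for other ensembles~\cite{skk,duarte}, but we know of no other derivation for this model.

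The derivation in Ref.~\cite{tks} begins by integrating out the eigenvectors. For $\beta=1$ this uses a degenerate limit of the Guhr--Kohler recursion~\cite{gk}. For $\beta=2$ it uses a degenerate limit of the Harish-Chandra--Itzykson--Zuber formula~\cite{hciz}. Expanding the resulting determinant leaves three double integrals, with poles that cancel only in the sum. These are evaluated by a further identity, stated there without derivation. The uncoupled case for $\beta=1$ needs a separate calculation.

In this work the order of integration is reversed. With the eigenvectors held fixed, the weight of the eigenvalues is Gaussian, so the position and width of the spectrum can be integrated out at once, for both values of $\beta$. What remains is the average of a smooth positive function over a triangle. The only random matrix input is the eigenvalue and eigenvector law of the ordinary GOE and GUE.

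Several ingredients are known. Writing a rank-one group integral as an average over a sphere or a simplex is standard~\cite{mp,forrester}. The integration over position and width is the one used for the invariant ensembles in Ref.~\cite{atas}. The first two moments of an observable in a random complex three-component state are known to be uniform on a triangle; see Ref.~\cite{zhang}, Corollary~3.7. The contribution here is to combine these in an order that reduces the closed form of Ref.~\cite{tks} to one elementary antiderivative.

\section{RANDOM MATRIX MODEL}

Let $H$ be a $3\times3$ real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix with density~\cite{tks}
\begin{equation}
\mathcal P_k(H)\propto\exp\Big(-\frac\beta2\tr\Sigma^{-2}H^2\Big),\qquad
\Sigma=\mathrm{diag}\Big(1,1,\frac{k}{\sqrt{2-k^2}}\Big),\qquad 0<k<\sqrt2 .
\label{model}
\end{equation}
At $k=1$ this is the GOE or GUE. We use the abbreviations
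\begin{equation}
g=\frac{2(1-k^2)}{k^2}>-1,\qquad M=3+g=\frac{2+k^2}{k^2},
\end{equation}
so that $\tr\Sigma^{-2}H^2=\tr H^2+g\,(H^2)_{33}$.

Compared with $k=1$, the $2\beta$ real components of $H_{13}$ and $H_{23}$ are scaled by $k$, and $H_{33}$ is scaled by $k/\sqrt{2-k^2}$. This determines the normalization:
\begin{equation}
\mathcal P_k(H)=C\,e^{-\beta g(H^2)_{33}/2}\,\mathcal P_1(H),\qquad
C=\frac{\sqrt{2-k^2}}{k^{2\beta+1}} .
\label{tilt}
\end{equation}
The same scaling defines the model at $k=0$, where the third row and column vanish.

We label the eigenvalues $\lambda_1>\lambda_2>\lambda_3$ and write $p(k;r)$ for the density of
\[
r=\frac{\lambda_1-\lambda_2}{\lambda_2-\lambda_3}>0 .
\]
By the symmetry $H\to-H$, the ratio $1/r$ has the same law.

Two textbook facts about $\mathcal P_1$ are needed~\cite{books}. First, $H$ is distributed as $U\,\mathrm{diag}(\lambda_1,\lambda_2,\lambda_3)\,U^\dagger$, where $U$ is a Haar orthogonal or unitary matrix independent of the eigenvalues. The ordered eigenvalues have density
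\begin{equation}
A_\beta\prod_{i<j}(\lambda_i-\lambda_j)^\beta\,e^{-\frac\beta2\sum_j\lambda_j^2},
\qquad A_1=\frac1{\sqrt2\,\pi},\quad A_2=\frac4{\pi^{3/2}} .
\label{gauss}
\end{equation}
Second, the third row of $U$ is uniform on the real or complex unit sphere. Hence the weights $w_j=|U_{3j}|^2$ have the Dirichlet law
\begin{equation}
\frac{\Gamma(3\beta/2)}{\Gamma(\beta/2)^3}\,(w_1w_2w_3)^{\beta/2-1}\,dw_1\,dw_2,
\qquad w_j\ge0,\quad w_1+w_2+w_3=1,
\label{dir}
\end{equation}
which is uniform for $\beta=2$. Averages over this law are denoted by $\langle\cdot\rangle$.

\section{DISTRIBUTION OF SPACING RATIOS}

The results of Ref.~\cite{tks} to be proved are Eqs.~\eqref{goe}--\eqref{gue0} below, together with the value at $k=1$. We start with the step common to both symmetry classes.

Since $(H^2)_{33}=\sum_jw_j\lambda_j^2$, the exponential factor in Eq.~\eqref{tilt} simply replaces $\sum_j\lambda_j^2$ in Eq.~\eqref{gauss} by $\sum_jm_j\lambda_j^2$, where
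\begin{equation}
m_j=1+gw_j\ge\min(1,1+g)>0,\qquad m_1+m_2+m_3=M .
\end{equation}
We regard the $m_j$ as masses. The key point is that their total does not depend on $w$.

Write the levels as
\begin{equation}
\lambda_j=\lambda+xy_j,\qquad (y_1,y_2,y_3)=(r,0,-1),\qquad x>0 .
\end{equation}
In the variables $(\lambda,x,r)$ the Jacobian is $x$, and $\prod_{i<j}(\lambda_i-\lambda_j)=x^3(r+r^2)$. Therefore
\begin{equation}
p(k;r)=CA_\beta\,(r+r^2)^\beta\int_{-\infty}^\infty d\lambda\int_0^\infty dx\;x^{3\beta+1}
\Big\langle e^{-\frac\beta2\sum_jm_j\lambda_j^2}\Big\rangle .
\label{start}
\end{equation}
The integrand is positive, so the integrations may be done in any order.

Let $\bar y=\sum_jm_jy_j/M$ be the center of mass and $d_{ij}=|y_i-y_j|$. Completing the square gives $\sum_jm_j\lambda_j^2=M(\lambda+x\bar y)^2+x^2V$, where
\begin{equation}
V=\sum_jm_jy_j^2-\frac1M\Big(\sum_jm_jy_j\Big)^2=\frac1M\sum_{i<j}m_im_jd_{ij}^2>0
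\label{V}
\end{equation}
is the moment of inertia about $\bar y$. Put $\nu=1+3\beta/2$. The $\lambda$ integral equals $\sqrt{2\pi/(\beta M)}$, and the $x$ integral equals $\frac12\Gamma(\nu)(\beta V/2)^{-\nu}$. Thus, for all $0<k^2<2$,
\begin{equation}
\boxed{\;p(k;r)=K_\beta\sqrt{\frac{2-k^2}{2+k^2}}\,\Big(\frac{r+r^2}{k^2}\Big)^{\beta}\big\langle V^{-\nu}\big\rangle,\qquad
K_1=\frac3{\sqrt2},\quad K_2=\frac{12}\pi .\;}
\label{master}
\end{equation}

This expression is continuous in $k$. At $k=1$ all masses equal $1$, so $V=\frac23(1+r+r^2)$. The value at $k=1$, and the limit $k\to1$, are therefore the surmises of Ref.~\cite{atas}:
\begin{equation}
p(1;r)=\frac{27}8\frac{r+r^2}{(1+r+r^2)^{5/2}}\quad(\beta=1),\qquad
p(1;r)=\frac{81\sqrt3}{4\pi}\frac{(r+r^2)^2}{(1+r+r^2)^4}\quad(\beta=2).
\end{equation}

\subsection{$\beta=1$ case}

Writing the average in Eq.~\eqref{start} in spherical coordinates (Appendix~\ref{app1}) gives, for $0<k^2<2$,
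\begin{align}
p(k;r)={}&\frac{\sqrt{2-k^2}}{\pi k^3}\,r(r+1)\int_{-\infty}^\infty d\lambda\int_0^\infty dx\int_0^{\pi/4}d\phi\;x^4\cos\phi\;
I_0\Big(\frac{qx}2(r+1)[2\lambda+(r-1)x]\Big)\nonumber\\
&\times\exp\Big\{-\frac{2+k^2}{2k^2}\lambda^2+\frac{1+q}2\big[2\lambda^2-(\lambda-x)^2-(\lambda+rx)^2\big]\Big\}.
\label{goe}
\end{align}
Here $q=(k^{-2}-1)\cos2\phi$, and $I_0$ is the modified Bessel function. Equation~\eqref{master} expresses the same quantity as a double integral of an algebraic function over a bounded region.

The limit $k\to0$, which is also the ratio density of the uncoupled model (Appendix~\ref{app0}), is
\begin{equation}
p(0;r)=\frac1{2\sqrt2}\Big[\frac{r+1}{(r^2+1)^{3/2}}+\frac1{(2r^2+2r+1)^{3/2}}+\frac r{(r^2+2r+2)^{3/2}}\Big].
\label{goe0}
\end{equation}

\subsection{$\beta=2$ case}

Here Eq.~\eqref{master} is the integral of $V^{-4}$ over a triangle, with constant weight. Green's theorem reduces it to two terms from each vertex (Appendix~\ref{app2}). For $0<k^2<2$ and $k\ne1$, the result is
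\begin{equation}
p(k;r)=\frac{\sqrt{2-k^2}}{4\pi k(1-k^2)^2}\,r(r+1)\sum_{j=1}^3\big[F(a_j,b_j)-F(a_j,c_j)\big],
\label{gue}
\end{equation}
where
\begin{equation}
F(a,t)=\frac{t(5a^2+2t^2)}{a^4(a^2+t^2)^2}+\frac{3}{(a^2+t^2)^{5/2}}\sinh^{-1}\frac ta .
\label{F}
\end{equation}
With $D=2k\sqrt{2+k^2}$ and $a_j>0$, the coefficients are
\begin{equation}
\begin{aligned}
a_1^2&=\frac{2[1+r(r+1)(2-k^2)]}{2+k^2},&\quad b_1&=\frac{k^2(3r+1)-2(r+1)}D,&\quad c_1&=\frac{k^2(3r+2)-2r}D,\\
a_2^2&=\frac{2[1+r(r+k^2)]}{2+k^2},& b_2&=\frac{2+k^2(2r-1)}D,& c_2&=\frac{k^2(r-2)-2r}D,\\
a_3^2&=\frac{2[2+r(r+2)-k^2(r+1)]}{2+k^2},& b_3&=\frac{2-k^2(2r+3)}D,& c_3&=\frac{2(r+1)-k^2(r+3)}D .
\end{aligned}
\label{coeff}
\end{equation}

The limit $k\to0$ is again the ratio density of the uncoupled model (Appendix~\ref{app0}):
\begin{equation}
p(0;r)=\frac1\pi\Big[\frac{(r+1)^2}{(r^2+1)^2}+\frac1{(2r^2+2r+1)^2}+\frac{r^2}{(r^2+2r+2)^2}\Big].
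\label{gue0}
\end{equation}

\section{CONCLUSION}

The ratio distributions of Ref.~\cite{tks} have been derived, with their normalizations, for $\beta=1,2$ and the whole range $0\le k^2<2$. The formulas are unchanged, so the numerical comparisons made there are not repeated.

The saving comes from never evaluating the joint eigenvalue density of the model. This removes the two group integral formulas, their degenerate limits and the singular double integrals. The argument also explains the shape of the answer. The index $j$ in Eq.~\eqref{gue} records which level coincides with the localized state, and $a_j^2$ is the moment of inertia of that configuration. The same three configurations give the three terms of $p(0;r)$.

\appendix

\section{Evaluation of the eigenvector average}

Throughout, $\{i,j,l\}=\{1,2,3\}$ when the three indices occur together. The distances are $d_{12}=r$, $d_{23}=1$ and $d_{13}=r+1$.

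\subsection{$\beta=1$ (spherical coordinates)}
\label{app1}

For a uniform point on the real unit sphere, the absolute height $z$ is uniform on $[0,1]$ and independent of the uniform azimuth $\theta$. Thus we may take
\[
w_2=z^2,\qquad w_1=(1-z^2)\sin^2\theta,\qquad w_3=(1-z^2)\cos^2\theta .
\]
Put $z=\sqrt2\sin\phi$ with $0\le\phi\le\pi/4$. Then $1-z^2=\cos2\phi$, so $m_1=1+q-q\cos2\theta$ and $m_3=1+q+q\cos2\theta$. Using $m_2=M-m_1-m_3$, we get
\begin{equation}
-\frac12\sum_jm_j\lambda_j^2=-\frac M2\lambda^2+\frac{1+q}2\,(2\lambda^2-\lambda_1^2-\lambda_3^2)+\frac q2\,(\lambda_1^2-\lambda_3^2)\cos2\theta .
\end{equation}
The mean of $e^{s\cos2\theta}$ over $\theta$ is $I_0(s)$, and $\lambda_1^2-\lambda_3^2=x(r+1)[2\lambda+(r-1)x]$. Finally, $dz=\sqrt2\cos\phi\,d\phi$ and $\sqrt2\,CA_1=\sqrt{2-k^2}/(\pi k^3)$. With these substitutions Eq.~\eqref{start} is Eq.~\eqref{goe}.

\subsection{$\beta=2$ (Green's theorem)}
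\label{app2}

Let $k\ne1$, so that $g\ne0$. Define
\begin{equation}
X=\frac1{\sqrt M}\sum_jm_jy_j,\qquad Y=\sum_jm_jy_j^2,\qquad\text{so that}\qquad V=Y-X^2 .
\end{equation}
Because $M$ is constant, $(X,Y)$ is an affine function of $w$. Its range is a triangle $T$. The vertex $P_j$ corresponding to $w_j=1$ is, up to a common translation, $g\,(y_j/\sqrt M,\;y_j^2)$. The circuit $P_3\to P_2\to P_1\to P_3$ has signed area
\[
|T|=\frac{g^2(r+r^2)}{2\sqrt M}>0,
\]
so it is counterclockwise for either sign of $g$.

Since $w$ is uniform, $(X,Y)$ is uniform on $T$. Also $V>0$ on the closed triangle, by Eq.~\eqref{V}. Green's theorem gives
\[
\langle V^{-4}\rangle=\frac1{|T|}\iint_T\frac{dX\,dY}{(Y-X^2)^4}=\frac1{3|T|}\oint_{\partial T}\frac{dX}{V^3},
\]
and Eq.~\eqref{master} becomes
\begin{equation}
p(k;r)=\frac{\sqrt{2-k^2}}{4\pi k(1-k^2)^2}\,r(r+1)\oint_{\partial T}\frac{8\,dX}{V^3}.
\label{contour}
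\end{equation}

The edge $P_iP_j$ has slope $dY/dX=\sqrt M(y_i+y_j)$. On it we use the coordinate $t=X-\frac12\sqrt M(y_i+y_j)$, for which $dV=-2t\,dt$. Hence $V=R^2-t^2$ on that edge, with a constant $R>|t|$. As differentiation confirms,
\begin{equation}
\int\frac{8\,dt}{(R^2-t^2)^3}=\frac{t(5R^2-3t^2)}{R^4(R^2-t^2)^2}+\frac3{R^5}\tanh^{-1}\frac tR=F(\sqrt V,t).
\label{primitive}
\end{equation}

It remains to read off the endpoint values. At $P_i$ the masses are $m_i=(2-k^2)/k^2$ and $m_j=m_l=1$. The value of $V$ there, and the value $t_{ij}$ of the coordinate of the edge $P_iP_j$, are
\begin{equation}
V(P_i)=\frac{(2-k^2)(d_{ij}^2+d_{il}^2)+k^2d_{jl}^2}{2+k^2},\qquad
t_{ij}=\frac{(2-3k^2)y_i-(2-k^2)y_j+2k^2y_l}{D}.
\end{equation}
Inserting $y=(r,0,-1)$ and comparing with Eq.~\eqref{coeff} gives
\[
\begin{array}{c|c|c|c}
\text{vertex}&\;V\;&t\text{ on the arriving edge}&t\text{ on the departing edge}\\ \hline
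P_1&a_1^2&t_{12}=-c_1&t_{13}=-b_1\\
P_2&a_2^2&t_{23}=b_2&t_{21}=c_2\\
P_3&a_3^2&t_{31}=-c_3&t_{32}=-b_3
\end{array}
\]
Each vertex contributes the value of $F$ on arrival minus its value on departure. Since $F$ is odd in $t$, the contribution of $P_j$ is $F(a_j,b_j)-F(a_j,c_j)$. Thus Eq.~\eqref{contour} is Eq.~\eqref{gue}.

\subsection{$k\to0$ (both values of $\beta$)}
\label{app0}

Let $k\le1/2$. As $k\to0$, we have $g\to\infty$ and $k^2g\to2$. Split the average in Eq.~\eqref{master} into three parts $\langle\cdot\rangle_i$, according to which weight $w_i$ is largest. In part $i$, put $v_j=gw_j$ and $v_l=gw_l$. By Eq.~\eqref{dir},
\begin{equation}
g^\beta\langle V^{-\nu}\rangle_i=\frac{\Gamma(3\beta/2)}{\Gamma(\beta/2)^3}\iint_{w_i\ge w_j,w_l\ge0}(w_iv_jv_l)^{\beta/2-1}\,V^{-\nu}\,dv_j\,dv_l .
\label{corner}
\end{equation}
For fixed $v_j,v_l$ we have $w_i\to1$, and the second form of Eq.~\eqref{V} gives
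\[
V\to L=(1+v_j)d_{ij}^2+(1+v_l)d_{il}^2 .
\]
On the region of integration $w_i\ge1/3$, so $m_i\ge M/3$ and $V\ge L/3$. The integrand is therefore at most a fixed multiple of its limit $(v_jv_l)^{\beta/2-1}L^{-\nu}$.

To integrate this limit, set $S=d_{ij}^2+d_{il}^2$, $s=v_jd_{ij}^2/S$ and $u=v_ld_{il}^2/S$. Two beta integrals give
\[
\frac{\Gamma(3\beta/2)}{\Gamma(\beta/2)^3}\int_0^\infty\!\!\int_0^\infty\frac{(su)^{\beta/2-1}\,ds\,du}{(1+s+u)^\nu}
=\frac{\Gamma(3\beta/2)\,\Gamma(1+\beta/2)}{\Gamma(\beta/2)\,\Gamma(1+3\beta/2)}=\frac13 .
\]
By dominated convergence, Eq.~\eqref{corner} tends to $\frac13(d_{ij}d_{il})^{-\beta}S^{-1-\beta/2}$. Since $r+r^2=d_{12}d_{13}d_{23}$, we obtain for every $r>0$
\begin{equation}
\lim_{k\to0}p(k;r)=\frac{K_\beta}{3\cdot2^\beta}\sum_{i=1}^3\frac{d_{jl}^{\,\beta}}{(d_{ij}^2+d_{il}^2)^{1+\beta/2}} .
\label{limit}
\end{equation}
This is Eq.~\eqref{goe0} for $\beta=1$ and Eq.~\eqref{gue0} for $\beta=2$.

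The same bound shows that $p(k;r)$ is at most a fixed multiple of the right side of Eq.~\eqref{limit}, which is integrable in $r$. The convergence therefore also holds in $L^1$. On the other hand, $H$ converges in law to the $k=0$ matrix, whose eigenvalues are almost surely distinct, so $r$ converges in law to the ratio of that matrix. Hence Eq.~\eqref{limit} is the ratio density at $k=0$.

\end{document}
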